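\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Dv}{\mathbf D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\test}{\mathrm{test}}
\newcommand{\capd}{\mathrm{cap}}
\newcommand{\mK}{\hat m_{\mathrm K}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Beta}{Beta}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Beta Bound for Training-Conditional Coverage\\ under Arbitrary Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction has valid marginal coverage under every covariate shift. The known bounds on its training-conditional coverage, however, involve the supremum, a moment or the tail of the likelihood ratio, and they become vacuous as the shift grows. We ask what holds uniformly over all shifts. Let $\hat m$ be the total calibration weight divided by the largest single weight, the test weight included. We prove that the training-conditional probability of miscovering while $\hat m\ge m$ has all its moments bounded by those of $\Beta(\alpha m+1,(1-\alpha)m)$, the miscoverage law of an ordinary empirical quantile of $m$ i.i.d.\ scores. Without a restriction on $\hat m$, the worst-case probability that the miscoverage exceeds $t$ is asymptotic to $\alpha(1-t)/t$ as $\alpha\to0$. A cap on the weights, which has no tuning parameter and preserves marginal coverage, reduces it to $(1-t)^{(1+o(1))/\alpha}$, as in the absence of shift. We also give a coverage certificate computed from the observed weights alone.
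\end{abstract}

\section{Introduction}

Split conformal prediction turns a fitted model and a calibration sample $\Dv_n=((X_1,Y_1),\dots,(X_n,Y_n))$ into a prediction set $\hat C_\alpha$ that satisfies
\begin{equation}\label{eq:marg}
\P\big(Y_\test\in\hat C_\alpha(X_\test)\big)\ge1-\alpha
\end{equation}
when the calibration and test points are exchangeable \citep{vovk2005}. The probability in \eqref{eq:marg} includes the draw of $\Dv_n$. A user who calibrates once is concerned instead with the \emph{training-conditional} miscoverage
\[
P_e(\Dv_n):=\P\big(Y_\test\notin\hat C_\alpha(X_\test)\,\big|\,\Dv_n\big).
\]
For i.i.d.\ data with continuous scores, its law is distribution-free \citep{vovk2012}:
\begin{equation}\label{eq:vovk}
P_e(\Dv_n)\sim\Beta(j,n+1-j),\qquad\text{provided } j:=\lfloor\alpha(n+1)\rfloor\ge1 .
\end{equation}

Under \emph{covariate shift}, the calibration points follow $P=P_X\times P_{Y|X}$ and the test point follows $Q=Q_X\times P_{Y|X}$. \citet{tibshirani2019} restore \eqref{eq:marg} by weighting each point with the likelihood ratio $v=dQ_X/dP_X$, and their guarantee is the same for every shift. \citet{px2026} observed that weighting makes the tails of $P_e$ heavier. For $v\le B$, they proved that $P_e\le\alpha+O(B\sqrt{\log(4/\delta)/n})$ with probability $1-\delta$. They also treated unbounded ratios, and \citet{p2026a} sharpened these results. All of these bounds depend on the population law of $v$, and at a fixed $n$ they become vacuous for sufficiently severe shifts.

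This raises two questions. How heavy can the tails actually become? And does any form of \eqref{eq:vovk} hold for all shifts at once, as \eqref{eq:marg} does?

We answer both. In the worst case, the tail is almost as heavy as Markov's inequality allows (Theorem~\ref{thm:worst}). However, the extra weight in the tail comes from predictions that can be recognized when they are made. Define
\begin{equation}\label{eq:mhat}
\hat m(x):=\frac{\sum_{i=1}^n v(X_i)}{\max\{v(X_1),\dots,v(X_n),v(x)\}},
\end{equation}
which equals $n$ when there is no shift. Our main result (Theorem~\ref{thm:beta}) concerns the errors made while $\hat m(X_\test)\ge m$. Moment by moment, their rate is bounded by the law \eqref{eq:vovk} with $m$ calibration points, moved by one rank. This holds for every $n$ and every $Q\ll P$, and the extra rank is necessary. The same theorem yields a capped version of the method whose tail bound does not depend on the shift. Finally, Theorem~\ref{thm:post} allows $m$ to be chosen after seeing the data.

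\section{Background and Related Work}

\subsection{Weighted split conformal}
We condition on the data used to fit the model, so the score function $s$ is fixed. Throughout, $\alpha\in(0,1)$, the calibration points are i.i.d.\ from $P$, the test point is an independent draw from $Q$, and $Q\ll P$. There are no other assumptions. Write
\[
S_i=s(X_i,Y_i),\qquad V_i=v(X_i),\qquad V=\sum_{i=1}^nV_i,\qquad \rho=\frac{\alpha}{1-\alpha}.
\]
Since $0<v(X_\test)<\infty$ almost surely, we only consider such test covariates. The weighted split conformal set places the test weight at $+\infty$ and thresholds the score at the weighted $(1-\alpha)$-quantile. Equivalently,
\begin{equation}\label{eq:wcp}
y\notin\hat C_\alpha(x)\iff v(x)+\sum_{i:\,S_i\ge s(x,y)}V_i\ \le\ \rho\sum_{i:\,S_i<s(x,y)}V_i .
\end{equation}
In that case we say that $(x,y)$ is \emph{missed}. Computing this set, and every set and certificate below, requires $v$ only up to a constant factor.

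\subsection{Training-conditional bounds under shift}
For $v\le B$, \citet{p2026a} gives explicit Bernstein bounds whose variance proxy is at most $\alpha(1-\alpha)B$. The proxy can be estimated, but $B$ must be known. Under $\E_Pv^2\le K^2$ alone, that paper obtains the deviation $K/\sqrt{n\delta}$. For general ratios, it and \citet{px2026} give bounds in terms of the population tail of $v$. \citet{p2026b} derives Gaussian and stable limits for a fixed shift.

Other work changes the procedure. \citet{park2022} use rejection sampling with a known $B$. \citet{wang2026} clip a learned ratio at a chosen level and inflate the target coverage by an estimate of the clipping bias. They also show by example that one heavy calibration point can cause severe undercoverage, which is the mechanism behind our lower bound in Theorem~\ref{thm:worst}(a). Clipping is a familiar device in importance sampling \citep{ionides2008}.

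\subsection{Effective sample size}
\citet{tibshirani2019} explain the spread of the weighted coverage heuristically through the effective sample size of \citet{kish1965},
\[
\mK:=V^2\Big/\sum_{i=1}^nV_i^2\qquad(\mK:=0\text{ if }V=0).
\]
\citet{p2026b} confirms this asymptotically when $\E_Pv^2<\infty$ and the ratio is independent of the coverage indicator under $Q$. For kernel mean matching weights, \citet{kmm2026} bound the coverage error by a multiple of $\mK^{-1/2}$ plus discrepancy and approximation terms. The ratio of the largest weight to the total weight was proposed as an importance sampling diagnostic by \citet{cd2018}. Definition \eqref{eq:mhat} is its reciprocal, with the test weight added to the maximum. Proposition~\ref{prop:unseen} shows that this addition is needed.

\section{Conditional Coverage Guarantees}

\subsection{A Beta bound for every shift}
For a real number $m>0$, define
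\[
P_e(\Dv_n;m):=\P\big(Y_\test\notin\hat C_\alpha(X_\test),\ \hat m(X_\test)\ge m\,\big|\,\Dv_n\big).
\]
We bound this quantity through a larger prediction set. Let
\begin{equation}\label{eq:bhat}
\hat b:=\max\Big\{b\ge0:\ \sum_{i=1}^n\min(V_i,b)\ge mb\Big\}.
\end{equation}
The \emph{capped set} is defined by
\begin{equation}\label{eq:cap}
y\notin\hat C^{\capd}_{\alpha,m}(x)\iff v(x)\le\hat b\quad\text{and}\quad v(x)+\sum_{i:\,S_i\ge s(x,y)}V_i\ \le\ \rho\sum_{i:\,S_i<s(x,y)}\min(V_i,\hat b).
\end{equation}
Denote its training-conditional miscoverage by $P_e^{\capd}(\Dv_n;m)$.

The capped set contains $\hat C_\alpha(x)$, so it satisfies \eqref{eq:marg}. If $\hat m(x)\ge m$, then $\hat b=V/m$, no weight exceeds $\hat b$, and the two sets are equal. Hence
\begin{equation}\label{eq:sandwich}
P_e(\Dv_n;m)\le P_e^{\capd}(\Dv_n;m)\le P_e(\Dv_n).
\end{equation}
For a fixed shift and a fixed $m$, the two sets agree with probability tending to one as $n\to\infty$, because $V/n\to1$ and $\max_{i\le n}V_i/n\to0$ almost surely.

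\begin{theorem}[Beta bound]\label{thm:beta}
For every $Q\ll P$, every $n\ge1$, every $m>0$ and every integer $k\ge1$,
\[
\E\big[P_e(\Dv_n;m)^k\big]\ \le\ \E\big[P_e^{\capd}(\Dv_n;m)^k\big]\ \le\ \prod_{i=1}^k\frac{\alpha m+i}{m+i}.
\]
The right side is the $k$th moment of $\Beta(\alpha m+1,(1-\alpha)m)$.
\end{theorem}

Write $\kl(a\|t)=a\log\frac at+(1-a)\log\frac{1-a}{1-t}$ and $\alpha_m=(\alpha m+1)/(m+1)$.

\begin{corollary}\label{cor:tail}
For $t\in(\alpha_m,1)$,
\[
\P\big(P_e^{\capd}(\Dv_n;m)\ge t\big)\le\exp\big(-(m+1)\kl(\alpha_m\|t)\big).
\]
In particular, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
P_e(\Dv_n;m)\le P_e^{\capd}(\Dv_n;m)\le\alpha_m+\sqrt{\frac{2\alpha_m(1-\alpha_m)\log(1/\delta)}{m+1}}+\frac{2\log(1/\delta)}{m+1}.
\]
\end{corollary}

The exponent cannot be improved. For $P=Q$ and $n=m$, the law \eqref{eq:vovk} gives
\[
\P\big(P_e(\Dv_n;m)\ge t\big)=\P\big(\mathrm{Bin}(m,t)<j\big)=e^{-m\kl(\alpha\|t)+o(m)}.
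\]
On the exponential scale, therefore, the worst case over all shifts is the case of no shift.

When $m$ and $\alpha m$ are integers, \eqref{eq:vovk} with $n=m$ is $\Beta(\alpha m,(1-\alpha)m+1)$, one rank away from the law in Theorem~\ref{thm:beta}. This difference cannot be removed. Below, an unqualified supremum ranges over all $n$, all $Q\ll P$ and all scores.

\begin{proposition}[The extra rank is necessary]\label{prop:rank}
If $g=(1-\alpha)m$ is an integer, then
\[
\liminf_{k\to\infty}\ k^g\sup\E\big[P_e(\Dv_n;m)^k\big]>0 .
\]
Consequently, Theorem~\ref{thm:beta} fails for every Beta law whose second parameter exceeds $(1-\alpha)m$.
\end{proposition}

\subsection{The worst case over all shifts}
The value $m_0:=1/\rho=1/\alpha-1$ is special, because \eqref{eq:wcp} already returns the whole label space $\Yc$ when $v(x)>V/m_0$. For $m=m_0$, the right side of the last inequality in \eqref{eq:cap} is at most $\hat b$. The capped set is then exactly weighted conformal prediction with each calibration weight $V_i$ replaced by $\min(V_i,\hat b)$. It can differ from $\hat C_\alpha$ only when a single calibration point carries more than a fraction $\rho$ of $V$.

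\begin{theorem}[Worst-case tails]\label{thm:worst}
Let $t\in(0,1)$ and $\lambda=\rho(1-t)/t$.
\begin{enumerate}
\item[(a)] The weighted split conformal set satisfies
\[
1-e^{-\lambda}\ \le\ \sup\P\big(P_e(\Dv_n)>t\big)\ \le\ \frac{\lambda}{1-\alpha}.
\]
\item[(b)] If $t>2\alpha-\alpha^2$, the capped set satisfies
\[
(1-t)^{1/\alpha}\ \le\ \sup\P\big(P_e^{\capd}(\Dv_n;m_0)>t\big)\ \le\ \exp\Big(-\frac{\kl(2\alpha-\alpha^2\|t)}{\alpha}\Big).
\]
\end{enumerate}
For fixed $t$ and $\alpha\to0$, the first supremum is $(1+o(1))\,\alpha(1-t)/t$ and the second is $(1-t)^{(1+o(1))/\alpha}$.
\end{theorem}

For example, a nominal $99\%$ weighted conformal set can have coverage below $80\%$ on $3.9\%$ of calibration samples. After capping, this has probability less than $3\times10^{-7}$ under every shift.

Equivalently, suppose that the miscoverage must be at most $\epsilon$ with probability $1-\delta$, for all shifts and all $n$. As $\delta\to0$, the largest nominal level that achieves this is asymptotic to
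\[
\frac{\epsilon\,\delta}{1-\epsilon}\quad\text{without the cap},\qquad\qquad\frac{\log(1/(1-\epsilon))}{\log(1/\delta)}\quad\text{with the cap}.
\]

\subsection{A certificate from the observed weights}
In Theorem~\ref{thm:beta}, $m$ is fixed in advance. The next bound holds for all $m$ at once, and its leading term uses Kish's effective sample size.

\begin{theorem}[Simultaneous bound]\label{thm:post}
Let $\delta\in(0,1)$ and $L=\log(4/\delta)$. For every $Q\ll P$ and every $n$, with probability at least $1-\delta$,
\[
P_e(\Dv_n;m)\le\alpha+\sqrt{\frac{2L}{\mK}}+\frac{20L}{m}\qquad\text{for all }m>0 .
\]
On the same event,
\begin{equation}\label{eq:cert}
P_e(\Dv_n)\le\alpha+\sqrt{\frac{2L}{\mK}}+\inf_{m>0}\Big\{\frac{20L}{m}+Q_X\{x:\hat m(x)<m\}\Big\}.
\end{equation}
\end{theorem}

The last term of \eqref{eq:cert} involves no labels. Suppose that $N$ further covariates are drawn independently from $Q_X$. By the DKW inequality \citep{massart1990}, that term can be replaced, for all $m$ at once, by its empirical frequency plus $\sqrt{\log(2/\delta)/(2N)}$. The result is a fully computable bound that holds with probability at least $1-2\delta$.

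\begin{proposition}[The test weight is needed]\label{prop:unseen}
For $m\ge m_0$ and $t\in(\alpha,1)$,
\[
\liminf_{n\to\infty}\ \sup_{P,Q,s}\ \P\big(P_e(\Dv_n;m)>t,\ V_1=\dots=V_n>0\big)\ \ge\ \exp\Big(-m\,\frac{t-\alpha}{1-t}\Big).
\]
\end{proposition}

Thus $P_e$ need not concentrate even when the calibration weights are all equal and $\mK=n\to\infty$. The proposition also shows that a term of order $\log(1/\delta)/m$ is unavoidable in Theorem~\ref{thm:post}.

\section{Discussion}

Any prediction rule can be made safe by returning $\Yc$ often enough. The content of Theorem~\ref{thm:beta} is that the standard set needs no change when $\hat m(x)\ge m$. The severity of the shift determines how often that event occurs, but it does not enter the bound. Note that $P_e(\Dv_n;m)$ is a joint probability and is not conditional on $\hat m(X_\test)\ge m$.

\medskip\noindent\textbf{Comparison with population bounds.}
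Let $v\le B$ and $L=\log(1/\delta)$. By \eqref{eq:lower} below, with probability at least $1-\delta$,
\[
\hat m(x)\ge V/B\ge n/B-\sqrt{2nL/B}\qquad\text{for all }x.
\]
When $n/(BL)\to\infty$, Corollary~\ref{cor:tail} therefore gives
\[
P_e(\Dv_n)\le\alpha+(1+o(1))\sqrt{2\alpha(1-\alpha)BL/n}
\]
with probability at least $1-2\delta$. So the leading term of the supremum-based Bernstein bound of \citet{p2026a} follows from an inequality in which $B$ does not appear.

Now assume only $K^2=\E_Pv^2<\infty$. Then $\mK/n\to K^{-2}$ and $\max_{i\le n}V_i=o(\sqrt n)$ almost surely, and $Q(v>b)=o(1/b)$. Take $m=V/(\epsilon\sqrt n)$ in \eqref{eq:cert}, with $\epsilon$ arbitrarily small. For fixed $\delta$, the right side is almost surely
\[
\alpha+(1+o(1))K\sqrt{2\log(4/\delta)/n}.
\]
This data-dependent bound is valid at every $n$ and needs no knowledge of $K$, whereas the earlier finite-sample deviation under this assumption is $K/\sqrt{n\delta}$. When $B$ and the law of $v$ are known, the tail-average variance proxy of \citet{p2026a} can still give a smaller bound than ours.

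\medskip\noindent\textbf{Estimated ratios.}
Suppose that the weights come from a function $\tilde v\ge0$ fitted on separate data, with $0<\E_P\tilde v<\infty$. All our upper bounds apply to the law $\tilde Q\propto\tilde vP$. As in \citet{lei2021}, passing from $\tilde Q$ to $Q$ adds at most their total variation distance to the miscoverage. The estimate need not be bounded.

\section{Conclusion}
The Beta law of split conformal coverage survives arbitrary covariate shift as a moment bound, with the calibration size replaced by an observed ratio of weights. Capping the weights turns this into a tail bound that is uniform over shifts, and the worst-case tail without the cap is exponentially larger. The moment comparison cannot be strengthened to stochastic domination, since $P_e(\Dv_n;m)\to\alpha$ when $P=Q$, the scores are continuous and $n\to\infty$. We do not know whether it extends to all increasing convex functions. We have treated only the split method. Full conformal and jackknife+ need further assumptions even without shift \citep{bian2023}.

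\begin{thebibliography}{99}\small
\bibitem[Bian and Barber(2023)]{bian2023} M.~Bian and R.~F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 17(2):2044--2066, 2023.
\bibitem[Boucheron et~al.(2013)]{blm2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chatterjee and Diaconis(2018)]{cd2018} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28(2):1099--1135, 2018.
\bibitem[Efraimidis and Spirakis(2006)]{es2006} P.~S. Efraimidis and P.~G. Spirakis. Weighted random sampling with a reservoir. \emph{Information Processing Letters}, 97(5):181--185, 2006.
\bibitem[Gazin et~al.(2024)]{gazin2024} U.~Gazin, G.~Blanchard, and E.~Roquain. Transductive conformal inference with adaptive scores. In \emph{AISTATS}, 2024.
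\bibitem[Harrison(2012)]{harrison2012} M.~T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 99(1):57--69, 2012.
\bibitem[Ionides(2008)]{ionides2008} E.~L. Ionides. Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17(2):295--311, 2008.
\bibitem[Kish(1965)]{kish1965} L.~Kish. \emph{Survey Sampling}. Wiley, 1965.
\bibitem[Laghuvarapu et~al.(2026)]{kmm2026} S.~Laghuvarapu, R.~Deb, and J.~Sun. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415, 2026.
\bibitem[Lei and Cand\`es(2021)]{lei2021} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 83(5):911--938, 2021.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3):1269--1283, 1990.
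\bibitem[Maurer(2003)]{maurer2003} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), 2003.
\bibitem[Park et~al.(2022)]{park2022} S.~Park, E.~Dobriban, I.~Lee, and O.~Bastani. PAC prediction sets under covariate shift. In \emph{ICLR}, 2022.
\bibitem[Pournaderi(2026a)]{p2026a} M.~Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.
\bibitem[Pournaderi(2026b)]{p2026b} M.~Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.
\bibitem[Pournaderi and Xiang(2026)]{px2026} M.~Pournaderi and Y.~Xiang. Training-conditional coverage bounds under covariate shift. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2405.16594.
\bibitem[Tibshirani et~al.(2019)]{tibshirani2019} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. In \emph{NeurIPS}, 2019.
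\bibitem[Vovk(2012)]{vovk2012} V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.
\bibitem[Vovk et~al.(2005)]{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Wang and Goel(2026)]{wang2026} J.~Wang and S.~Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
\end{thebibliography}

\appendix
\section{Technical Lemmas}

\subsection{Background}\label{app:back}

\noindent\textbf{Caps.}
For $v_i\ge0$ and $m>0$, the function $b\mapsto\sum_i\min(v_i,b)-mb$ is continuous and concave, vanishes at $0$ and tends to $-\infty$. It is therefore nonnegative exactly on an interval $[0,\hat b]$, and it vanishes at $\hat b$.

\medskip\noindent\textbf{Concentration.}
Let $\xi_i$ be independent with $\sum_i\E\xi_i^2\le\sigma^2$, and let $L>0$. We use Bernstein's inequality \citep[Theorem~2.10]{blm2013} and the lower-tail bound of \citet{maurer2003}:
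\begin{align}
\P\Big(\sum_i(\xi_i-\E\xi_i)>\sigma\sqrt{2L}+L/3\Big)&\le e^{-L}\qquad\text{if all }\xi_i\le1,\label{eq:bern}\\
\P\Big(\sum_i(\xi_i-\E\xi_i)<-\sigma\sqrt{2L}\Big)&\le e^{-L}\qquad\text{if all }\xi_i\ge0.\label{eq:lower}
\end{align}

\noindent\textbf{Ties.}
Give each point an independent uniform mark $\zeta$. For a point with score $s_0$, put $U=P(s>s_0)+\zeta P(s=s_0)$. Then $U$ is uniform under $P$, and hence atomless under $Q$. Also, $S_i<s_0$ implies $U_i\ge U$. By \eqref{eq:wcp}, a missed point therefore satisfies
\begin{equation}\label{eq:missU}
v(x)+\sum_{i:\,U_i<U}V_i\le\rho\sum_{i:\,U_i\ge U}V_i,\qquad\text{and hence}\qquad\sum_{i:\,U_i<U}V_i\le\alpha V .
\end{equation}

\subsection{A switching inequality}
Fix $v_1,\dots,v_N\ge0$, real numbers $r,g>0$ and an integer $k\ge1$. For $J\subseteq[N]:=\{1,\dots,N\}$, write
\[
v(J)=\sum_{j\in J}v_j,\qquad v^J=\prod_{j\in J}v_j,\qquad e_k=\sum_{|J|=k}v^J .
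\]
Let $(a)_k=a(a+1)\cdots(a+k-1)$, with $(a)_0=1$. For $\ell\in[N]$, define
\[
\beta_\ell:=\max\Big\{b\ge0:\ \sum_{i>\ell}\min(v_i,b)\ge gb\Big\}.
\]
Call a $k$-element set $J$ \emph{admissible} if, with $\omega_J=\max_{j\in J}v_j$,
\begin{enumerate}
\item[(i)] $v_j+v([j]\setminus J)\le r\beta_j$ for every $j\in J$;
\item[(ii)] $\sum_{i\notin J}\min(v_i,\omega_J)\ge(r+g)\,\omega_J$.
\end{enumerate}

\begin{lemma}\label{lem:switch}
$\displaystyle\sum_{J\text{ admissible}}v^J\ \le\ \frac{(r+1)_k}{(r+g+1)_k}\,e_k$.
\end{lemma}

\begin{proof}
Deleting zero entries changes neither side, so assume that all $v_i>0$ and $N\ge k$. We attach an event to each admissible set, show that these events are disjoint, and bound their probabilities from below.

\emph{Step 1: a boundary for each set.}
For admissible $J$, let $\ell(J)$ be the largest $\ell\in[N]$ with
\[
v([\ell]\setminus J)\le r\beta_\ell .
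\]
By (i), it exists and $J\subseteq[\ell(J)]$. Moreover,
\begin{equation}\label{eq:omega}
\beta_{\ell(J)}\ge\omega_J .
\end{equation}
Otherwise, with $\ell=\ell(J)$, we would have both $v([\ell]\setminus J)<r\omega_J$ and $\sum_{i>\ell}\min(v_i,\omega_J)<g\omega_J$. Adding these contradicts (ii).

\emph{Step 2: a coupling.}
Draw a $k$-element set $R\subseteq[N]$ with probability $v^R/e_k$. Give each $i\in R$ the clock value $0$, and give each $i\notin R$ an independent exponential clock of rate $v_i$. For $\ell\ge k$, let $R_\ell$ consist of the $k$ elements of $[\ell]$ with the smallest clocks. This is weighted reservoir sampling \citep{es2006}, with priority given to $R$. An element that is among the $k$ smallest in a set remains so in any subset containing it. Thus
\begin{equation}\label{eq:nest}
R_{\ell'}\cap[\ell]\subseteq R_\ell\qquad(k\le\ell\le\ell').
\end{equation}
For admissible $J$, let $\mathcal E_J=\{R_{\ell(J)}=J\}$.

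\emph{Step 3: the events are disjoint.}
Suppose that $\mathcal E_J$ and $\mathcal E_{J'}$ both occur, with $J\ne J'$ and $\ell:=\ell(J)\le\ell(J')$. By \eqref{eq:nest}, $J'\cap[\ell]\subseteq J$. Since $|J|=|J'|$, the set $J'$ has an element larger than $\ell$. Let $j$ be the smallest such element. Then $J'\cap[j]\subseteq J\cup\{j\}$, so
\[
v_j+v([j]\setminus J')\ \ge\ v([j]\setminus J)\ >\ r\beta_j ,
\]
where the strict inequality uses the maximality of $\ell(J)$. This contradicts (i) for $J'$.

\emph{Step 4: the probability of each event.}
Fix an admissible $J$, and put $\ell=\ell(J)$, $\beta=\beta_\ell$ and $x=v([\ell]\setminus J)$. By Step~1, $x\le r\beta$ and $v_j\le\beta$ for all $j\in J$. The event $\mathcal E_J$ occurs exactly when both of the following hold:
\begin{itemize}
\item $R=(J\setminus D)\cup I$ for some $D\subseteq J$ and $I\subseteq[N]\setminus[\ell]$ of a common size $d$;
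\item all clocks in $D$ are smaller than all clocks in $[\ell]\setminus J$.
\end{itemize}
Given such an $R$, sum over the order $(j_1,\dots,j_d)$ in which the clocks of $D$ ring. The second requirement has probability
\[
\sum_{(j_1,\dots,j_d)}\ \prod_{h=1}^d\frac{v_{j_h}}{x+v_{j_h}+\dots+v_{j_d}}\ \ge\ \frac{d!\,v^D}{\beta^d\,(r+1)_d}.
\]
Since $v^Rv^D=v^Jv^I$, it follows that
\[
\P(\mathcal E_J)\ \ge\ \frac{v^J}{e_k}\sum_{d=0}^k\binom kd\frac{d!}{(r+1)_d}\sum_{\substack{I\subseteq[N]\setminus[\ell]\\|I|=d}}\ \prod_{i\in I}\frac{v_i}{\beta}.
\]
Let $H$ be a sum of independent Bernoulli variables with means $\min(v_i/\beta,1)$, $i>\ell$. By the definition of $\beta_\ell$, we have $\E H=g$. The inner sum above is at least $\E\binom Hd$. Vandermonde's identity gives
\[
\sum_{d=0}^k\binom kd\frac{d!}{(r+1)_d}\binom Hd=\binom{r+k}{k}^{-1}\sum_{d=0}^k\binom{r+k}{k-d}\binom Hd=\frac{(r+H+1)_k}{(r+1)_k}.
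\]
The right side is a polynomial in $H$ with nonnegative coefficients, so it is convex on $[0,\infty)$. By Jensen's inequality,
\[
\P(\mathcal E_J)\ \ge\ \frac{v^J}{e_k}\cdot\frac{(r+g+1)_k}{(r+1)_k}.
\]
By Step~3 these probabilities sum to at most one, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:beta}}
The first inequality follows from \eqref{eq:sandwich}. For the second, note that the $k$th moment is the probability that $k$ independent test points are all missed by the capped set. Without shift, such probabilities are described by a P\'olya urn \citep{gazin2024}. We apply the usual change of measure and symmetrization \citep{harrison2012,tibshirani2019} to all $k$ test points together.

Let $N=n+k$, and draw $N$ points i.i.d.\ from $P$. Call a $k$-element set $J\subseteq[N]$ \emph{bad} if each of its points is missed by the capped set calibrated on the $n$ points outside $J$. Then
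\begin{equation}\label{eq:sym}
\E\big[P_e^{\capd}(\Dv_n;m)^k\big]=\E\Big[\ind\{[N]\setminus[n]\text{ is bad}\}\prod_{j>n}V_j\Big]=\binom Nk^{-1}\E\sum_{J\text{ bad}}\ \prod_{j\in J}V_j .
\end{equation}
Fix the $N$ points and relabel them in nonincreasing order of score, breaking ties arbitrarily. Let $v_1,\dots,v_N$ be their weights, and set $r=\alpha m$ and $g=(1-\alpha)m$. We claim that every bad $J$ with $v^J>0$ is admissible.

Let $b$ be the cap \eqref{eq:bhat} computed from the points outside $J$. By \eqref{eq:cap}, $\omega_J\le b$. The inequality in \eqref{eq:bhat} holds on all of $[0,b]$, which gives (ii).

For (i), fix $j\in J$ and put
\[
A=v([j]\setminus J),\qquad A'=\sum_{i>j,\ i\notin J}\min(v_i,b).
\]
Indices before $j$ have scores at least $S_j$, and indices with scores below $S_j$ come after $j$. So \eqref{eq:cap} gives $v_j+A\le\rho A'$. By \eqref{eq:bhat}, $A+A'\ge mb$. Together these give $A'\ge mb/(1+\rho)=gb$, and hence $b\le\beta_j$. Therefore
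\[
v_j+A\ \le\ \rho A'\ \le\ \rho\sum_{i>j}\min(v_i,\beta_j)=\rho g\beta_j=r\beta_j ,
\]
which is (i).

By Lemma~\ref{lem:switch}, the sum in \eqref{eq:sym} is at most $e_k\,(\alpha m+1)_k/(m+1)_k$. The $V_j$ are independent with mean one, so $\E e_k=\binom Nk$. This proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:tail}}
The function
\[
\phi(u)=\log\frac{t(m+1+u)}{\alpha m+1+u}
\]
is decreasing on $[0,\infty)$ and vanishes at $u_0=(m+1)(t-\alpha_m)/(1-t)$. Apply Markov's inequality and Theorem~\ref{thm:beta} with $k=\lceil u_0\rceil$:
\[
-\log\P\big(P_e^{\capd}(\Dv_n;m)\ge t\big)\ \ge\ \sum_{i=0}^{k-1}\phi(i)\ \ge\ \int_0^{u_0}\phi(u)\,du=(m+1)\kl(\alpha_m\|t).
\]
The integral is evaluated using $m+1+u_0=g/(1-t)$ and $\alpha m+1+u_0=tg/(1-t)$, where $g=(1-\alpha)m$. The second statement follows from the first and from the bound, valid for $a<t<1$,
\[
\kl(a\|t)=\int_a^t\frac{u-a}{u(1-u)}\,du\ \ge\ \frac{(t-a)^2}{2\{a(1-a)+t-a\}}.\qquad\blacksquare
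\]

\section{Proof of Theorem~\ref{thm:worst}}
\noindent\textbf{Part (b).}
The upper bound is Corollary~\ref{cor:tail}, since $m_0+1=1/\alpha$ and $\alpha_{m_0}=2\alpha-\alpha^2$. For the lower bound, take $P=Q$, continuous scores and $n=\lceil m_0\rceil\le1/\alpha$. The capped set then equals $\hat C_\alpha$ and misses every point whose score exceeds $\max_iS_i$. Its miscoverage therefore exceeds $t$ with probability at least $(1-t)^n$.

\medskip\noindent\textbf{Part (a).}
The lower bound is proved in Appendix~\ref{app:lower}. For the upper bound, choose $u$ with $Q(U\le u)=t$, and put
\[
G_n=\sum_{i\le n}V_i\ind\{U_i>u\},\qquad\kappa=\frac{\rho}{1-\alpha}.
\]
If $P_e(\Dv_n)>t$, then some missed point has $U>u$, and the second part of \eqref{eq:missU} gives $G_n\ge(1-\alpha)V$. By the first part of \eqref{eq:missU}, every missed point then satisfies
\[
v(x)+\sum_{i:\,U_i<U}V_i\le\rho V\le\kappa G_n .
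\]
Draw one more point from $P$, and let $T_j=\sum_{i\le n+1}V_i\ind\{U_i\le U_j\}$. Since $G_n\le G_{n+1}$, a change of measure and symmetry give
\begin{align*}
t\,\P(P_e>t)\le\E\big[P_e\ind\{P_e>t\}\big]&\le\E\big[V_{n+1}\ind\{T_{n+1}\le\kappa G_{n+1}\}\big]\\
&=\frac1{n+1}\,\E\sum_{j\le n+1}V_j\ind\{T_j\le\kappa G_{n+1}\}.
\end{align*}
The last sum is at most $\kappa G_{n+1}$, as one sees by considering the contributing index with the largest $U_j$. Since $\E G_{n+1}=(n+1)(1-t)$, we obtain $\P(P_e>t)\le\kappa(1-t)/t=\lambda/(1-\alpha)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:post}}
We condition on the heaviest calibration point, which makes the other weights bounded. Order the marked points lexicographically by $(v,U)$; ties have probability zero. Let $c$ be the weight of the largest calibration point in this order, let $\mathcal A$ be the set of all marked points below it, and let $p=1-P(\mathcal A)$.

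The variable $1-p$ is the maximum of $n$ independent uniforms. So, with probability $1-e^{-L}$,
\begin{equation}\label{eq:E1}
p/(1-p)\le e^{L/n}-1 .
\end{equation}
If $c=0$, no point is missed, so assume $c>0$. Given the largest point, the other $n-1$ points are i.i.d.\ from $P(\cdot\mid\mathcal A)$. For these points, put $W_i=V_i/c\in[0,1]$. With conditional expectations, and with sums over these $n-1$ points, define
\[
\nu=\sum\E W_i=\frac{(n-1)Q(\mathcal A)}{c(1-p)},\qquad\sigma^2=\sum\E W_i^2,\qquad\Delta=\sigma\sqrt{2L}+L/3+1 .
\]
Let $M=V/c=1+\sum W_i$ and $\hat\sigma^2=1+\sum W_i^2$. Then $\mK=M^2/\hat\sigma^2\ge M$. Let $\mathcal M$ be the set of missed points. Each of the following holds with conditional probability at least $1-e^{-L}$:
\begin{equation}\label{eq:E2}
M\le\nu+\Delta,\qquad\sigma\le\hat\sigma+\sqrt{2L},\qquad Q(\mathcal M\cap\mathcal A)\le\alpha+\Delta/\nu .
\end{equation}

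The first is \eqref{eq:bern} applied to the $W_i$. For the second, \eqref{eq:lower} applied to the $W_i^2$ gives $\hat\sigma^2\ge\sigma(\sigma-\sqrt{2L})$.

For the third, we use the fixed-quantile argument of \citet{vovk2012} and \citet{p2026a}. We may assume that $\nu>0$ and $t:=\alpha+\Delta/\nu<1$. Choose $u$ with $Q(U\le u\mid\mathcal A)=t$, and put $\xi_i=W_i(\alpha-\ind\{U_i\le u\})$. Then $\xi_i\le1$, $\sum\E\xi_i=-\Delta$ and $\sum\E\xi_i^2\le\sigma^2$. By \eqref{eq:bern}, $\sum\xi_i\le-1$ with probability at least $1-e^{-L}$. The largest point would add at most $\alpha<1$ to this sum, so on that event
\[
\sum_{i=1}^nV_i\ind\{U_i\le u\}>\alpha V .
\]
By \eqref{eq:missU}, every missed point then has $U\le u$, and so $Q(\mathcal M\cap\mathcal A)\le t$.

Thus \eqref{eq:E1} and \eqref{eq:E2} hold together with probability at least $1-4e^{-L}=1-\delta$. Work on this event, fix any $m>0$, and put $z=L/m$. If $m>M$, then $P_e(\Dv_n;m)=0$. If $z\ge1/20$, the claim is trivial. So assume $z<1/20$ and $m\le M$, which also gives $L<m\le n$. Since $L>1$,
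\[
a:=\frac\Delta M\ \le\ \sqrt{\frac{2L}{\mK}}+\frac{10}{3}z\ \le\ \sqrt{2z}+\frac{10}3z\ \le\ 2.2\sqrt z\ <\ \frac12 .
\]
Hence $\nu\ge(1-a)M\ge M/2$, and
\[
Q(\mathcal M\cap\mathcal A)\ \le\ \alpha+\frac a{1-a}\ \le\ \alpha+a+2a^2\ \le\ \alpha+\sqrt{\frac{2L}{\mK}}+14z .
\]
It remains to count the test points outside $\mathcal A$. Those with $\hat m(x)\ge m$ have $v(x)\le V/m=cM/m$, so their $Q$-probability is at most
\[
\frac{pcM}{m}\ \le\ \frac{2pc\nu}{m}\ \le\ \frac{2np}{m(1-p)}\ \le\ \frac{2n(e^{L/n}-1)}{m}\ \le\ 4z .
\]
Adding the two bounds proves the first statement. Inequality \eqref{eq:cert} follows from $P_e(\Dv_n)\le P_e(\Dv_n;m)+Q_X\{x:\hat m(x)<m\}$.\hfill$\blacksquare$

\section{Proofs of the Lower Bounds}\label{app:lower}
All three proofs use one family of shifts. Fix $\eta\in(0,1)$ and $c>0$, and take $n$ large. Let $X\in\{0,1\}$, with $Q_X(1)=\eta$ and $P_X(1)=\eta/(cn)$. Then
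\[
v(1)=cn,\qquad v(0)=\frac{1-\eta}{1-\eta/(cn)}\ \downarrow\ 1-\eta .
\]
Use the score $s(x,y)=y$. Given $X=0$, let $Y$ be uniform on $(0,1)$. Given $X=1$, let $Y$ equal a constant $y_1$. The number $H$ of calibration points with $X=1$ converges in law to $\mathrm{Poisson}(\eta/c)$.

\medskip\noindent\textbf{Theorem~\ref{thm:worst}(a).}
Take $y_1=-1$, $\eta<1-t$ and $c>(1-\eta)/\rho$. Suppose that $H\ge1$ and that the test point has $X=0$. The left side of \eqref{eq:wcp} is at most $nv(0)$, and the right side is at least $\rho cn$. For large $n$ the point is therefore missed, so $P_e(\Dv_n)\ge1-\eta>t$. Now $\P(H\ge1)\to1-e^{-\eta/c}$, and $\eta/c$ can be taken arbitrarily close to $\lambda$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proposition~\ref{prop:rank}.}
For $k\ge3$, take $y_1=-1$, $\eta=1/k$ and $c=(1-2\eta)/(\alpha m)$. On the event $\{H=g\}$,
\[
V/n\to1-\eta+gc>mc,
\]
so $\hat m(0)=\hat m(1)\ge m$ for large $n$. A test point $(0,y)$ is missed exactly when
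\[
v(0)\big(1+\#\{i:S_i\ge y\}\big)\le\alpha\big(V+v(0)\big).
\]
By the Glivenko--Cantelli theorem, conditionally on $\{H=g\}$, the variable $P_e(\Dv_n;m)$ converges in probability to
\[
\alpha(1-\eta+gc)=\alpha(1-\eta)+(1-\alpha)(1-2\eta)\ \ge\ 1-2/k .
\]
With $\mu=\eta/c=\alpha m/(k-2)$, this gives
\[
\sup\E\big[P_e(\Dv_n;m)^k\big]\ \ge\ (1-2/k)^k\,e^{-\mu}\mu^g/g! ,
\]
and the right side is of order $k^{-g}$. The last claim of the proposition follows because the $k$th moment of $\Beta(a,g')$ is of order $k^{-g'}$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proposition~\ref{prop:unseen}.}
Take $y_1=2$, $\eta>(t-\alpha)/(1-\alpha)$ and $c=(1-\eta)/m$. On the event $\{H=0\}$, the calibration weights are all equal and $V\ge n(1-\eta)=m\,v(1)$. So $\hat m(x)\ge m$ for both values of $x$ once $n\ge m$.

Every test point with $X=1$ is missed, because $v(1)\le V/m\le\rho V$. Among test points with $X=0$, the missed fraction tends to $\alpha$ in probability, by \eqref{eq:vovk}. Thus, conditionally on $\{H=0\}$,
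\[
P_e(\Dv_n;m)\to\eta+\alpha(1-\eta)>t\qquad\text{in probability}.
\]
Finally, $\P(H=0)\to\exp(-m\eta/(1-\eta))$. Letting $\eta\downarrow(t-\alpha)/(1-\alpha)$ completes the proof.\hfill$\blacksquare$

\end{document}
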